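# Maximum a Posteriori Policy Optimisation with Tabular Softmax Policies Converges Globally in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse Maximum a-posteriori Policy Optimisation (MPO) when its M-step consists of finitely many plain gradient steps. The original guarantee asserts improvement by a multiple of a gradient norm and convergence to a local maximum. We show that it fails as stated. For tabular softmax policies and the KL-constrained E-step we replace it by a global guarantee: an explicit bounded objective rises at every iteration by a multiple of the *distance to the optimal value*. With $S$ uniformly weighted states, $A$ actions and one gradient step per iteration, the last iterate is $\delta$-optimal after $\tilde O\big(S^2A^2/((1-\gamma)^3\delta)\big)$ iterations. Polynomial bounds hold for any number of gradient steps if the KL bound is small, and for any KL bound if the number of steps exceeds a polynomial threshold.

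## 1 Introduction

Many reinforcement learning algorithms improve a policy in two stages. They first reweight its actions by their values, and then fit the policy to the reweighted actions. MPO (Abdolmaleki et al., 2018) is a prominent example. In practice the fit is never exact, because it is computed by a limited number of gradient steps.

Two kinds of theory come close to this setting. The first assumes an exact fit. MPO is then a form of policy mirror descent, for which fast global rates are known. The second studies plain gradient steps on the logits of a softmax policy. Such methods typically converge, but can take exponential time. Both kinds of analysis usually rely on the value improving in every state, and an unfinished fit does not have this property.

The original analysis of MPO (Abdolmaleki et al., 2018, Appendix A, Proposition 3) does treat an unfinished fit. It takes a fixed temperature and one gradient step per iteration. It asserts that a regularised return $\mathcal J$ satisfies $\mathcal J_{i+1}\ge\mathcal J_i+c\,g_i$, where $g_i$ is the norm of the M-step gradient, and concludes that the iterates reach a local maximum. We give counterexamples to both assertions. We also show that this fixed-temperature iteration can need exponential time.

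In this paper we study the E-step that MPO uses in practice, in which a hard KL constraint sets the temperature. For tabular softmax policies we prove
$$\Phi(\theta_{i+1})\ \ge\ \Phi(\theta_i)+c\,\|V^*-V^{\pi_i}\|_\infty ,$$
where $\Phi$ is an explicit average of action values and $1/c$ is polynomial in the problem size. The gradient norm is thus replaced by the global optimality gap. We need no regulariser, preconditioner, action gap or uniqueness of the optimal policy.

The proof reads the logits, after a shift and a rescaling, as a second probability distribution over actions. The M-step always moves this distribution towards better actions. We show that its progress pays for any damage done to the policy itself.

## 2 Background and Notation

### 2.1 Related Work

Policy search by expectation maximisation goes back to Dayan & Hinton (1997), and the KL-constrained reweighting to Peters et al. (2010). Global convergence with an exact fit is known for reward-weighted regression (Štrupl et al., 2022) and for policy mirror descent (Agarwal et al., 2021; Xiao, 2022). The mirror descent rates are faster than ours, but require the exact, or natural gradient, update. Analyses of inexact fits, such as Alfano et al. (2023), assume a bound on the fitting error, which then appears as an error floor. We make no such assumption.

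For plain gradient steps on softmax logits, Mei et al. (2020) proved an $O(1/t)$ rate for policy gradient, and Li et al. (2023) showed that the method can nevertheless take exponential time. A log-barrier regulariser gives $O(S^2A^2(1-\gamma)^{-6}\delta^{-2})$ iterations, times a squared distribution mismatch coefficient (Agarwal et al., 2021). Other remedies change the parametrisation (Labbi et al., 2026) or gate the gradient. The latter gives an asymptotic $O(1/t)$ rate when the optimal policy is unique (Mei & Osband, 2026).

Two works are closest to ours. Laroche & Tachet des Combes (2022) study one cross-entropy step towards the greedy action. They observe that it can lower the value, and prove an asymptotic rate for a modified, monotone update. They also show, for two actions, that cross-entropy steps are unlearned in logarithmic time; Proposition 4 below extends the underlying bound on the logits. Wang et al. (2026) treat any fixed number of gradient steps towards a reward-weighted target. Their results concern bandits, and their constants depend on the smallest probability of the optimal action along the trajectory. We know of no earlier polynomial bound for MPO with a one-step M-step, or with an arbitrary number of steps, in general MDPs.

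### 2.2 Markov Decision Processes

We consider an MDP with $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and discount $\gamma\in[0,1)$, and we put $H=1/(1-\gamma)$. Policies are $\pi_\theta(a|x)\propto e^{\theta(x,a)}$. Without loss of generality $\sum_a\theta_0(x,a)=0$ for each $x$. Let $B=\|\theta_0\|_\infty$.

We write $\pi_i,V_i,Q_i$ for the policy and value functions at $\theta_i$, and
$$\mathrm{gap}_i=\|V^*-V_i\|_\infty,\qquad \rho_i=\max_{x,a}\big(Q_i(x,a)-V_i(x)\big).$$
The performance difference identity (Kakade & Langford, 2002) reads
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\Delta,\qquad \Delta(x)=\big\langle\pi'(\cdot|x)-\pi(\cdot|x),\,Q^\pi(x,\cdot)\big\rangle. \tag{1}$$
Taking $\pi'$ optimal gives $\mathrm{gap}_i\le H\rho_i$.

Iteration $i$ weights states by a distribution $\mu_i$, which may depend arbitrarily on the past. We assume $0<\underline\mu\le\mu_i(x)\le\overline\mu$ and put $\chi=\overline\mu/\underline\mu$. This covers replay distributions bounded away from zero. It also covers on-policy discounted distributions whose initial distribution has full support.

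## 3 Maximum a Posteriori Policy Optimisation

The E-step computes
$$q_i\in\arg\max_q\ \mathbb E_{\mu_i}\big\langle q(\cdot|x),Q_i(x,\cdot)\big\rangle\quad\text{s.t.}\quad\mathbb E_{\mu_i}\mathrm{KL}\big(q(\cdot|x)\,\|\,\pi_i(\cdot|x)\big)\le\epsilon, \tag{2}$$
with ties resolved as in Section 3.2. The M-step starts at $\theta_i$ and takes $K_i\ge1$ gradient steps of size $\beta$ on $\mathbb E_{\mu_i}\mathrm{KL}(q_i\|\pi_\theta)$:
$$\theta(x,\cdot)\leftarrow\theta(x,\cdot)+\beta\mu_i(x)\big(q_i(\cdot|x)-\pi_\theta(\cdot|x)\big). \tag{3}$$
The result is $\theta_{i+1}$. These steps preserve $\sum_a\theta(x,a)=0$. We write $b=\beta\overline\mu$ for the bound on the step size at a single state.

As in the original guarantee, the prior on $\theta$ is uninformative. For $K_i=1$ the usual penalty $\mathrm{KL}(\pi_i\|\pi_\theta)$ makes no difference, since its gradient vanishes at $\theta_i$.

### 3.1 Policy Improvement

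Consider $T$ iterations, with $n=\sum_{i<T}K_i$ gradient steps in total. Fix any
$$\Lambda\ge\max\{1,\ \log(e^{2B}+7Abn)\},\qquad\text{and let}\quad L=\Lambda(1+2\log A),\quad D=SA\Lambda. \tag{4}$$
Our objective is
$$\Phi(\theta)=\sum_{x,a}\nu_\theta(x,a)\,Q^{\pi_\theta}(x,a),\qquad\nu_\theta(x,a)=\frac{\theta(x,a)+\Lambda}{D}.$$
We will see that $\nu_\theta$ is a probability distribution throughout the run.

Fix a tolerance $\delta\in(0,H]$ and put $\kappa=\delta/(4H^2D)$. We require one of three conditions.

- **(C1) One step.** $K_i=1$, $\epsilon\le2\underline\mu\kappa^2$ and $b\le1/\kappa$.
- **(C2) Any number of steps.** The $K_i$ are arbitrary, $\epsilon\le2\underline\mu\kappa^2$ and $b\le1$.
- **(C3) Any KL bound.** $\epsilon>0$ is arbitrary, $b\le1$ and $K_i\ge11\sqrt A\,L/(\beta\underline\mu\kappa)$.

Finally, let
$$\epsilon'=\min\{\epsilon/L,\ \underline\mu\},\qquad c=\frac{\beta\epsilon'}{4HD},\qquad N=\Big\lfloor\frac{12}c+\frac8{\beta\underline\mu\kappa}\Big\rfloor+1 .$$

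**Proposition 1 (main result).** *Under any of (C1)–(C3), the iterates satisfy the following.*

1. *We have $0\le\Phi(\theta_i)\le H$ for $i\le T$, and for $i<T$,*
$$\Phi(\theta_{i+1})\ge\Phi(\theta_i)+c\,\mathrm{gap}_i .$$
*In particular $\sum_{i<T}\mathrm{gap}_i\le H/c$.*
2. *For every state $x$ and all $i\le j\le T$, we have $V_j(x)\ge V_i(x)-\delta$.*
3. *For all $i\le T$, we have $\mathrm{gap}_i\le H\,4^{-\lfloor i/N\rfloor}+\tfrac43\delta$.*

The proof is in Appendix A. Choosing the parameters gives the next result, proved in Appendix B.

**Proposition 2.**

1. *For $\delta\le1$, take $K_i=1$, $\epsilon=2\underline\mu\kappa^2$ and $b=1/\kappa$. Then $\mathrm{gap}_T\le2\delta$ for*
$$T=O\Big(\frac{\chi H^3S^2A^2}{\delta}\,\Lambda^2L\log\frac{2H}\delta\Big),\qquad\Lambda=O\Big(B+\log\frac{\chi HSA}\delta\Big).$$
2. *For any $K_i$, take $b=1$ and $\epsilon=\underline\mu/(8H^2D^2)$. Then $\sum_{i<T}\mathrm{gap}_i\le32\chi H^4D^3L$.*
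3. *For any $\epsilon>0$, take $b=1$ and $K_i=\lceil44\chi HD\sqrt A\,L\rceil$. Then*
$$\sum_{i<T}\mathrm{gap}_i\le4H^2D\max\{\chi,\ \overline\mu L/\epsilon\},\qquad\Lambda=O\big(B+\log(\chi HSAT)\big).$$
4. *With $b=1$, we have $V_i\to V^*$ for $K_i=1$ and a suitable schedule $\epsilon_i\asymp\log^{-4}i$. The same holds for every fixed $\epsilon>0$ and a suitable schedule $K_i\asymp\log^3i$.*

In part 3 the length of the M-step grows only polylogarithmically with $T$. An average gap of $\delta$ therefore costs $\tilde O(1/\delta)$ gradient steps in total, as a function of $\delta$. Section 5.2 shows that this dependence is optimal for $b\le1$.

### 3.2 E-Step

Problem (2) is solved by
$$q_i(a|x)=\pi_i(a|x)\,e^{(Q_i(x,a)-W_i(x))/\eta_i},\qquad W_i(x)=\eta_i\log\sum_a\pi_i(a|x)e^{Q_i(x,a)/\eta_i},$$
where $\eta_i>0$ makes the constraint tight. If no such temperature exists, the limit $\eta_i\downarrow0$ is feasible and optimal, and we set $\eta_i=0$. In that case $q_i$ is $\pi_i$ conditioned on the greedy actions, and $W_i(x)=\max_aQ_i(x,a)$.

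In both cases, at every state and action,
$$V_i\le W_i\le\langle q_i,Q_i\rangle,\qquad(q_i-\pi_i)(Q_i-W_i)\ge0. \tag{5}$$
The first inequality is Jensen's, and the second follows from $\langle q_i,Q_i\rangle=W_i+\eta_i\mathrm{KL}(q_i\|\pi_i)$.

Under the hard constraint, the progress of the E-step depends only logarithmically on how rare the best action is.

**Proposition 3.** *If $\pi_i\ge e^{-L}$ everywhere, then $\mathbb E_{\mu_i}\langle q_i-\pi_i,Q_i\rangle\ge\epsilon'\rho_i$.*

*Proof.* Let $(x,a)$ attain $\rho_i$, and put $t=\epsilon'/\mu_i(x)\le1$. At $x$, mix $\pi_i$ with the point mass at $a$, giving the latter weight $t$. Leave the other states unchanged. By convexity, the average KL divergence is at most $\mu_i(x)tL\le\epsilon$. This feasible policy gains $\mu_i(x)t\rho_i=\epsilon'\rho_i$. ∎

### 3.3 M-Step

The M-step cannot make an action very rare, whatever its targets are. Below, $\mathrm{TV}$ is half the $\ell_1$ distance.

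**Proposition 4.** *At one state, apply to $\theta_0$ at most $n$ updates $\theta\leftarrow\theta+s(q-\pi_\theta)$. The distribution $q$ and the step $s$ may change at every update, subject to $0\le s\le b$ and $s\,\mathrm{TV}(q,\pi_\theta)\le1$. Then at all times*
$$-\Lambda\le\theta(a)\le\Lambda\log A\qquad\text{and}\qquad\pi_\theta(a)\ge e^{-L}.$$

The hypothesis is immediate when $b\le1$. Under (C1) and (C2), every state has $\mathrm{KL}(q_i\|\pi_i)\le2\kappa^2$, so $\mathrm{TV}(q_i,\pi_i)\le\kappa$ by Pinsker's inequality. The hypothesis therefore also holds under (C1).

The next result is the core of the analysis. The logits move in an improving direction, and the policy loses at most a small fraction of what the logits gain.

**Proposition 5.** *Assume one of (C1)–(C3). Fix a state $x$ and omit it from the notation. Put $s=\beta\mu_i(x)$ and $u=\theta_{i+1}-\theta_i$. Then for every level $\ell<W_i$, with $\tilde Q=\max\{Q_i,\ell\}$,*
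$$\langle u,\tilde Q\rangle\ge\tfrac s2\langle q_i-\pi_i,\tilde Q\rangle\ge0. \tag{6}$$
*This includes the case $\tilde Q=Q_i$. Moreover,*
$$\langle\pi_{i+1}-\pi_i,Q_i\rangle\ge-2\kappa\,\langle u,Q_i\rangle. \tag{7}$$

Both propositions are proved in Appendix A.

## 4 Policy Evaluation

The bound on the average gap survives errors in the critic, which may be biased and chosen adaptively.

**Proposition 6.** *Assume one of (C1)–(C3), with $K_i\le K$. Suppose the E-step uses estimates $\hat Q_i$ with $\|\hat Q_i-Q_i\|_\infty\le\xi$. Then*
$$\frac1T\sum_{i<T}\mathrm{gap}_i\le\frac H{cT}+2H\xi\Big(1+\frac{Kb}c\Big).$$

An inverse-polynomial evaluation error is thus enough. The proof is in Appendix C.

## 5 Examples

We now examine the setting of the original guarantee. There the temperature is a constant $\alpha$, so that $q_i\propto\pi_ie^{Q_i/\alpha}$. The update is one gradient step of size $\beta$ on $\mathbb E_{\pi_i}\sum_t\gamma^t\mathrm{KL}(q_i(\cdot|x_t)\|\pi_\theta(\cdot|x_t))$. The objective, from a fixed initial state $x_0$, is
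$$\mathcal J_i=\mathbb E_{q_i}\sum_{t\ge0}\gamma^t\Big(r_t-\alpha\,\mathrm{KL}\big(q_i(\cdot|x_t)\,\|\,\pi_i(\cdot|x_t)\big)\Big).$$
The two propositions of this section are proved in Appendix D.

### 5.1 The original objective is not monotone

**Proposition 7.** *For every $\gamma\in(0,1)$ there is an MDP with four states and two actions that has the following properties.*

1. *There is a smooth one-parameter policy class such that, for every $\alpha>0$, every $\beta\in(0,1]$ and all sufficiently small $\theta_0>0$, the sequence $\mathcal J_i$ is strictly decreasing. The iterates converge to a point that is not stationary for $\mathcal J$.*
2. *There is a tabular softmax initialisation such that, for every sufficiently small $\alpha$, we have $\mathcal J_1<\mathcal J_0$ for all sufficiently small $\beta>0$.*

The original proof breaks in its third step. It expands the regularised value with the transition matrix of $\pi_i$, although the trajectories follow $q_i$. The difference between these two matrices does not shrink with $\beta$.

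### 5.2 Lower bounds

**Proposition 8.** *For every $\alpha>0$ and $m\ge6$ there is a bandit with $m+2$ actions and an initialisation with $B\le3$ such that, for every $\beta\le1$, the fixed-temperature iteration satisfies*
$$\mathrm{gap}_i\ge0.3\min\{\alpha,1\}\qquad\text{for all } i\le(e^{m/2}-1)/(2m).$$

This is a non-asymptotic version of the trapping argument of Wang et al. (2026). By Proposition 2.2, the constrained E-step with the same one-step M-step and $\beta=1$ needs only polynomially many iterations on this bandit.

Finally, take two actions with rewards $1$ and $0$, a uniform initial policy and $b\le1$. For any target, a step (3) raises the logit difference $z$ by at most $2\min\{1,e^{-z}\}$. It therefore raises $e^z$ by at most $7$. After $n$ gradient steps the gap is at least $1/(2+7n)$, so accuracy $\delta$ requires $\Omega(1/\delta)$ steps.

## 6 Conclusion

For tabular softmax policies, MPO with a constrained E-step and a gradient-based M-step improves a bounded objective in proportion to its global suboptimality. It reaches a near-optimal policy in polynomial time, even with one gradient step per iteration.

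The result does not cover shared parameters, a large KL bound combined with a short M-step, or a KL penalty inside a multi-step M-step. The KL bounds in (C1) and (C2) are much smaller than those used in practice. We do not claim that the powers of $S$, $A$ and $H$ are optimal.

## Appendix A. Proof of global monotonic improvement

### A.1 Size of the logits

*Proof of Proposition 4.* We use $e^v-1\le2v$ on $[0,1]$ and $e^v-1\le3.5v$ on $[0,2]$.

**Step 1: lower bound.** The logits sum to zero, so $Z=\sum_ae^{\theta(a)}\ge A$. An update lowers $\theta(a)$ by at most $\min\{1,b\pi_\theta(a)\}$. It therefore raises $e^{-\theta(a)}$ by at most $2b\pi_\theta(a)e^{-\theta(a)}=2b/Z\le b$. Hence $e^{-\theta(a)}\le e^B+bn\le e^\Lambda$.

**Step 2: upper bound.** We adapt the harmonic-sum argument for cup games (Dietz & Sleator, 1987). Let $\bar\theta_U$ be the mean logit over a set $U$ of actions. Let $M_k$ be the maximum of $\bar\theta_U$ over all times and all sets of size $k$. Then $M_A=0$.

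Fix $U$ of size $k<A$, and put $z=(k+1)(\bar\theta_U-M_{k+1})$. For $a\notin U$ we have $k\bar\theta_U+\theta(a)\le(k+1)M_{k+1}$, which means
$$\theta(a)-\bar\theta_U\le-z .$$
This shows that $z\le2B$ initially. Since $Z\ge e^{\bar\theta_U}$, it also shows that $\pi_\theta(U^c)\le Ae^{-z}$ at all times.

An update raises $z$ by
$$\tfrac{k+1}k\,s\big(q(U)-\pi_\theta(U)\big)\le2\min\{1,\,bAe^{-z}\},$$
so it raises $e^z$ by at most $7Ab$. Thus $z\le\Lambda$ at all times, and $M_k\le M_{k+1}+\Lambda/(k+1)$. Summing over $k$ gives $M_1\le\Lambda\log A$.

Finally, $-\log\pi_\theta(a)\le\log A+\Lambda\log A+\Lambda\le L$. ∎

### A.2 The M-step at a single state

*Proof of Proposition 5.* We drop the index $i$. Let $\theta^0,\dots,\theta^K$ be the inner iterates and $\pi^k$ their policies. Put $d^k=q-\pi^k$ and $u^k=\theta^k-\theta^0$, so that $u^{k+1}=u^k+sd^k$.

The vector $\tilde Q-W$ has the same signs as $Q-W$. Hence $\langle d^0,\tilde Q\rangle=\langle d^0,\tilde Q-W\rangle\ge0$ by (5).

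**Step 1: condition (C1).** Here $u=sd^0$, so (6) is immediate. Put $Z=\sum_a\pi^0_ae^{u_a}$. Since $|u_a|\le s\kappa\le1$, we have $Z\ge e^{-s\kappa}$. Also
$$\langle\pi^1-\pi^0,Q\rangle=\frac1Z\sum_a\pi_a^0(Q_a-V)(e^{u_a}-1).$$
By (5), a term can be negative only if $V<Q_a\le W$. The right side is therefore at least
$$-(W-V)(e^{s\kappa}-1)\ge-2s\kappa\langle d^0,Q\rangle ,$$
which proves (7).

**Step 2: preliminaries for (C2) and (C3).** From now on $s\le1$. We may assume $\eta>0$. Indeed, if $\eta=0$, run this M-step with a small positive temperature and pass to the limit. Under (C2), the bound $\mathrm{KL}(q\|\pi^0)\le2\kappa^2$ is preserved, because this divergence is non-increasing in $\eta$. Proposition 4 still applies, because it allows arbitrary targets.

Since $|p-p'|\le|\log p-\log p'|$ on $(0,1]$, for all $k$ and $a$ we have
$$sd^k_a=t\log(q_a/\pi^k_a)\quad\text{for some }t\in[0,1]. \tag{8}$$

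The function $f(\theta)=\mathrm{KL}(q\|\pi_\theta)$ has Hessian between $0$ and $I$. With $f_k=f(\theta^k)$, gradient descent therefore satisfies
$$f_{k+1}\le f_k-\tfrac s2\|d^k\|_2^2,\qquad\|d^{k+1}\|_2\le\|d^k\|_2 . \tag{9}$$
The second inequality holds because $d^{k+1}=(I-s\bar H)d^k$ for an averaged Hessian $\bar H$. Convexity and the first inequality give, for every $y$,
$$\|\theta^k-y\|_2^2-\|\theta^{k+1}-y\|_2^2\ge2s\big(f_{k+1}-f(y)\big). \tag{10}$$

**Step 3: proof of (6).** Put $y^k=(Q-W)/\eta-u^k$. Then $y^k_a=\log(q_a/\pi^k_a)+c_k$ for a scalar $c_k$, with $c_0=0$. Let $\psi$ be a convex function with $\psi'(y)=\max\{y,(\ell-W)/\eta\}$, and put $\Psi(y)=\sum_a\psi(y_a)$. We have $\tilde Q=W+\eta\psi'(y^0)$ and $\sum_au_a=0$. By convexity,
$$\langle u,\tilde Q\rangle=\eta\langle y^0-y^K,\psi'(y^0)\rangle\ge\eta\big(\Psi(y^0)-\Psi(y^K)\big).$$

By (8), $y^{k+1}_a$ lies between $y^k_a$ and $c_k$. The point $c_k$ minimises the convex function $\psi(y)-\psi'(c_k)y$, and the coordinates of $y^{k+1}$ and $y^k$ have the same sum. Hence $\Psi(y^{k+1})\le\Psi(y^k)$ for every $k$.

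In the first step, $y^1_a=(1-t)y^0_a$ with $t$ as in (8). For $v\in[0,1]$ we have $y\psi'(vy)\ge v\,y\psi'(y)\ge0$. Consequently
$$\psi(y^0_a)-\psi(y^1_a)=\int_{1-t}^1y^0_a\psi'(vy^0_a)\,dv\ge\tfrac t2\,y^0_a\psi'(y^0_a)=\tfrac s2\,d^0_a\psi'(y^0_a).$$
Summing over $a$ proves (6).

**Step 4: loss and gain in terms of one sequence.** Put $R_k=\mathrm{KL}(\pi^k\|q)$. From $Q=W+\eta\log(q/\pi^0)$ we get
$$\langle\pi^K-\pi^0,Q\rangle=\eta\big(R_0-R_K+\mathrm{KL}(\pi^K\|\pi^0)\big)\ge-\eta(R_K-R_0).$$
The same formula gives $\langle d^k,Q\rangle=\eta(f_k+R_k+\langle d^k,u^k\rangle)$. Multiplying by $s$ and summing,
$$\frac{\langle u,Q\rangle}\eta=s\sum_{k<K}(f_k+R_k)+\frac12\|u\|_2^2-\frac{s^2}2\sum_{k<K}\|d^k\|_2^2\ \ge\ s\sum_{k<K}R_k .$$
Here we used $\|d^k\|_2^2\le\|d^k\|_1^2\le2f_k$. To prove (7) it now suffices to show that
$$R_K-R_0\le2s\kappa\sum_{k<K}R_k. \tag{11}$$

**Step 5: $R_k$ grows slowly.** Put $w_a=\pi^k_ae^{sd^k_a}$ and $Z=\sum_aw_a$, so that $\pi^{k+1}=w/Z$. By (8), $w_a$ lies between $\pi^k_a$ and $q_a$. The convex function $z\mapsto z\log(z/q_a)-z+q_a$ is minimised at $q_a$. Therefore
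$$R_k\ge\sum_a\Big(w_a\log\frac{w_a}{q_a}-w_a+q_a\Big)=ZR_{k+1}+(Z\log Z-Z+1)\ge ZR_{k+1}.$$
Since $Z\ge e^{-s\|d^k\|_\infty}$, we obtain
$$R_{k+1}\le e^{s\|d^k\|_\infty}R_k. \tag{12}$$

Under (C2), Pinsker's inequality and (9) give $\|d^k\|_\infty\le\sqrt{f_k/2}\le\sqrt{f_0/2}\le\kappa$. Thus $R_{k+1}-R_k\le2s\kappa R_k$, and (11) follows.

**Step 6: condition (C3).** Sum (10) over the first $k$ steps with $y=\theta^k$, and apply (9):
$$\|u^k\|_2^2\ge2s\sum_{j=1}^k(f_j-f_k)\ge s^2\,\frac{k(k-1)}2\,\|d^k\|_2^2 .$$
Proposition 4 gives $\|u^k\|_2\le\sqrt A\,L$. Hence $s\|d^k\|_2\le2\sqrt A\,L/k$ for $k\ge2$.

Put $\omega=4\sqrt A\,L/K$ and $m=\lfloor1/\omega\rfloor$. Condition (C3) implies $K\ge11\sqrt A\,L$, so $\omega\le1$ and $1/(2\omega)\le m\le K/2$. For $k\ge K/2$ we have $s\|d^k\|_\infty\le\omega$. By (12), $R_K\le eR_k$ for each of the $m$ indices $K-m\le k<K$. Averaging over them,
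$$R_K\le2e\omega\sum_{k<K}R_k\le\frac{8e}{11}\beta\underline\mu\kappa\sum_{k<K}R_k\le2s\kappa\sum_{k<K}R_k .$$
This proves (11). ∎

### A.3 Proof of Proposition 1

Define, with the sum running over all states and actions,
$$\Gamma_i=\langle\theta_{i+1}-\theta_i,Q_i\rangle,\qquad h_i=2H\kappa\Gamma_i .$$

**Step 1: one iteration.** By (6), every state contributes a non-negative amount to $\Gamma_i$. By (6) and Propositions 3 and 4,
$$\Gamma_i\ge\frac\beta2\,\mathbb E_{\mu_i}\langle q_i-\pi_i,Q_i\rangle\ge\frac{\beta\epsilon'}{2H}\,\mathrm{gap}_i. \tag{13}$$
By (7), $\langle\pi_{i+1}-\pi_i,Q_i\rangle\ge-2\kappa\Gamma_i$ at every state. Identity (1) then gives
$$V_{i+1}\ge V_i-h_i,\qquad Q_{i+1}\ge Q_i-h_i. \tag{14}$$

**Step 2: parts 1 and 2.** By Proposition 4, $\nu_{\theta_i}$ is a probability distribution with uniform state marginal. Hence $0\le\Phi(\theta_i)\le H$. Using (14) and $\kappa\le1/(4HD)$,
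$$\Phi(\theta_{i+1})-\Phi(\theta_i)=\frac{\Gamma_i}D+\langle\nu_{\theta_{i+1}},Q_{i+1}-Q_i\rangle\ge\frac{\Gamma_i}D-h_i\ge\frac{\Gamma_i}{2D}. \tag{15}$$
Together with (13), this proves part 1. Summing (15) gives
$$\sum_{i<T}\Gamma_i\le2HD,\qquad\sum_{i<T}h_i\le4H^2D\kappa=\delta. \tag{16}$$
Together with (14), this proves part 2.

**Step 3: progress within $N$ iterations.** Let $F\ge\delta$ and $t+N\le T$. Suppose that $\mathrm{gap}_i\le F$ for $t\le i\le T$. We claim that $\mathrm{gap}_i\le F/4$ for some $i$ in $I=\{t,\dots,t+N-1\}$. Assume the contrary, so that $\rho_i>F/(4H)$ for all $i\in I$.

Put $\tilde Q_i(x,a)=\max\{Q_i(x,a),V^*(x)-2F\}$. The clipping level is at most $V_i(x)-F\le W_i(x)-F$. So (6) applies, and $\tilde\Gamma_i=\langle\theta_{i+1}-\theta_i,\tilde Q_i\rangle\ge0$.

The numbers $\langle\nu_{\theta_i},\tilde Q_i\rangle$ lie in a fixed interval of length $2F$, and $\tilde Q_{i+1}\ge\tilde Q_i-h_i$. The computation in (15), applied to $\tilde Q_i$, therefore gives
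$$\sum_{i\in I}\tilde\Gamma_i\le D(2F+\delta)\le3DF. \tag{17}$$
We split $I$ at the temperature $\eta'=F/(8HL)$.

*Iterations with $\eta_i\ge\eta'$.* Here the constraint in (2) is tight. With $w=q_i/\pi_i$, at every state and action,
$$\eta'(w\log w-w+1)\le(w-1)(\tilde Q_i-W_i).$$
For an unclipped action, this follows from $w\log w-w+1\le(w-1)\log w$ and $\eta_i\log w=Q_i-W_i$. For a clipped action we have $w<1$, and it follows from $w\log w-w+1\le1-w$ and $W_i-\tilde Q_i\ge F\ge\eta'$.

Averaging under $\mu_i$ and $\pi_i$ gives $\mathbb E_{\mu_i}\langle q_i-\pi_i,\tilde Q_i\rangle\ge\eta'\epsilon$. By (6), $\tilde\Gamma_i\ge\beta\eta'\epsilon/2\ge cDF/4$. By (17), there are at most $12/c$ such iterations.

*Iterations with $\eta_i<\eta'$.* Let $(x,a)$ attain $\rho_i$. Since $\pi_i(a|x)\ge e^{-L}$, we have $W_i(x)\ge Q_i(x,a)-\eta_iL$. Thus $W_i(x)-V_i(x)\ge F/(8H)$. By (5) and (6), $\Gamma_i\ge\beta\underline\mu\delta/(16H)$. By (16), there are at most $32H^2D/(\beta\underline\mu\delta)=8/(\beta\underline\mu\kappa)$ such iterations.

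The two counts sum to less than $N$. This contradiction proves the claim.

**Step 4: part 3.** Let $F_0=H$ and $F_{k+1}=F_k/4+\delta$, so that $\delta\le F_k\le H4^{-k}+4\delta/3$. By induction, Step 3 and part 2 give $\mathrm{gap}_i\le F_k$ for $kN\le i\le T$. ∎

## Appendix B. Choice of parameters

*Proof of Proposition 2.*

**Part 1.** Condition (C1) holds, with $c=\delta/(8\chi H^3D^2L)$ and $N\le12/c+8\chi+1$. Apply Proposition 1.3 with $T=N\lceil\log_4(2H/\delta)\rceil$. The product $bn$ is bounded by a fixed power of $\chi HSA\Lambda/\delta$. Hence $\Lambda=C(B+\log(\chi HSA/\delta))$ satisfies (4) for a sufficiently large absolute constant $C$.

**Parts 2 and 3.** Take $\delta=H$, so that $\kappa=1/(4HD)$. Apply Proposition 1.1 under (C2) and (C3) respectively. In part 3, the stated order of $\Lambda$ is verified as in part 1.

**Part 4.** Put $\Lambda_i=C\log(i+3)$, define $L_i$ and $D_i$ as in (4), and let $\kappa_i=1/(4HD_{i+1}\Lambda_{i+1})$. Use one of the following schedules:

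- $K_i=1$ and $\epsilon_i=2\underline\mu\kappa_i^2$;
- $\epsilon_i=\epsilon$ and $K_i=\lceil11\chi\sqrt A\,L_{i+1}/\kappa_i\rceil$.

If $C$ is large enough in terms of $B,\chi,H,S,A$, then for every $i$ the number $\Lambda_i$ satisfies (4) for the first $i$ iterations. Step 1 of Section A.3 then applies to iteration $i$ with $\kappa_i$, $\epsilon_i$ and $L_{i+1}$.

Consider the quantity $\sum_{x,a}(\theta_i(x,a)+\Lambda_i)Q_i(x,a)$, which lies in $[0,HD_i]$. Since $\Lambda_i$ increases and $Q_i\ge0$, iteration $i$ raises it by at least $\Gamma_i-D_{i+1}h_i\ge\Gamma_i/2$. Hence $\sum_{i<T}\Gamma_i\le2HD_T$ for every $T$. By (13), $\sum_{i<T}\mathrm{gap}_i=O(\log^6T)$, and so $\liminf_i\mathrm{gap}_i=0$.

We also have $h_i=\Gamma_i/(2SA\Lambda_{i+1}^2)$. The indices with $2^k\le\Lambda_{i+1}<2^{k+1}$ contribute at most $2H2^{-k}$ to $\sum_ih_i$, so this sum is finite. By (14), $\mathrm{gap}_j\le\mathrm{gap}_i+\sum_{k\ge i}h_k$ for $j\ge i$. Therefore $\mathrm{gap}_j\to0$. ∎

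## Appendix C. Inexact policy evaluation

*Proof of Proposition 6.* The proofs of Propositions 3–5 do not use that $Q_i$ is a value function. They apply to $\hat Q_i$, with $\langle\pi_i,\hat Q_i\rangle$ in place of $V_i$. Put $u=\theta_{i+1}-\theta_i$ and $\hat\Gamma_i=\langle u,\hat Q_i\rangle\ge0$. As in (13),
$$\frac{\hat\Gamma_i}{2D}\ge\frac{\beta\epsilon'}{4D}(\rho_i-2\xi)\ge c\,(\mathrm{gap}_i-2H\xi).$$

By (3), $\|u\|_1\le2K\beta$ and $\|u\|_\infty\le Kb$. Along the segment from $\theta_i$ to $\theta_{i+1}$, the derivative of $\pi_\theta(\cdot|x)$ has $\ell_1$ norm $\mathbb E_{\pi_\theta}|u-\mathbb E_{\pi_\theta}u|\le\|u\|_\infty$. So $\|\pi_{i+1}(\cdot|x)-\pi_i(\cdot|x)\|_1\le Kb$.

Repeating (14) and (15) with these error terms gives
$$\Phi(\theta_{i+1})-\Phi(\theta_i)\ge\frac{\hat\Gamma_i-2K\beta\xi}D-H\big(2\kappa\hat\Gamma_i+Kb\xi\big)\ge\frac{\hat\Gamma_i}{2D}-2HKb\xi .$$
The last step uses $2\beta/D\le\beta/S\le b$. Summing over $i<T$ proves the claim. ∎

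## Appendix D. Details of the examples

### D.1 Proof of Proposition 7

At $x_0$, action 1 pays $2\gamma/5$ and leads to $y$, while action 0 pays nothing and leads to $y'$. Action 1 at $y$ and action 0 at $y'$ each pay $1$, and the other action pays nothing. Both $y$ and $y'$ lead to an absorbing state with no reward.

Let the policy at $x_0$ be uniform. Let $p$ and $p'$ be the probabilities of the paying actions at $y$ and $y'$. Write $\sigma$ for the logistic function, and put
$$W(p)=\alpha\log(1-p+pe^{1/\alpha}),\qquad z=q(1|x_0)=\sigma\big(\gamma(\tfrac25+p-p')/\alpha\big).$$
The regularised values of $y$ and $y'$ are $W(p)$ and $W(p')$. Therefore
$$\mathcal J=\alpha\log\frac{e^{\gamma(2/5+p)/\alpha}+e^{\gamma p'/\alpha}}2+\gamma z\big(W(p)-p\big)+\gamma(1-z)\big(W(p')-p'\big).$$
Along any curve $(p,p')$ we have $\dot z=\gamma z(1-z)(\dot p-\dot p')/\alpha$, and
$$\dot{\mathcal J}/\gamma=zW'(p)\dot p+(1-z)W'(p')\dot p'+\dot z\big[W(p)-p-W(p')+p'\big]. \tag{18}$$

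**Part 1.** Keep the policy at $x_0$ fixed and let $\pi_\theta(1|y)=\pi_\theta(1|y')=\sigma(\theta)$, so that $p'=1-p$. At $\theta=0$ the bracket in (18) vanishes and $z>1/2$. Thus
$$\frac{d\mathcal J}{d\theta}(0)=\frac\gamma4(2z-1)W'(1/2)>0 .$$
The update is $\theta\leftarrow\theta+\frac{\beta\gamma}2g(\theta)$, where
$$g(\theta)=\sigma(\theta+1/\alpha)+\sigma(\theta-1/\alpha)-2\sigma(\theta).$$
We have $g(0)=0$ and $g'(0)=2\sigma'(1/\alpha)-\frac12\in(-\frac12,0)$. From any sufficiently small $\theta_0>0$, the iterates therefore decrease strictly to $0$. They stay in an interval on which $d\mathcal J/d\theta>0$.

**Part 2.** Start from $p=1/10$ and $p'=1/2$. Then $z=1/2$, so the first update leaves the policy at $x_0$ unchanged. Differentiate this update with respect to $\beta$ at $\beta=0$. We get $\dot p=\gamma p(1-p)(q(1|y)-p)$, and similarly for $p'$.

As $\alpha\to0$, we have $\dot p\to0.081\gamma$ and $\dot p'\to0.125\gamma$. Also $W'(p)$ and $W'(p')$ tend to $0$, and the bracket in (18) tends to $0.4$. Hence $\dot{\mathcal J}\to-\infty$. ∎

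### D.2 Proof of Proposition 8

Take $\gamma=0$, $v=(2,1,0,\dots,0)$ and $\lambda=\min\{1,(e^{1/\alpha}-1)/2\}$. Let the rewards be $r_a=\alpha\log(1+\lambda v_a)\in[0,1]$. Start from the logits $(-3,0,\dots,0)$, which have $B\le3$ after centring. With $\bar v=\langle\pi,v\rangle$, the update is
$$\Delta\theta(a)=\tau\,\pi(a)(v_a-\bar v),\qquad\tau=\beta\lambda/(1+\lambda\bar v)\le1 .$$
Put $w_1=e^{\theta(1)}$, $w_2=e^{\theta(2)}$, $w_0=\sum_{a>2}e^{\theta(a)}$ and $Z=w_0+w_1+w_2$. We show by induction that, for $i\le(e^{m/2}-1)/(2m)$,
$$w_1\le\tfrac14,\qquad1\le w_2\le1+2mi,\qquad m/e\le w_0\le m .$$

While these bounds hold, the increment $\Delta=\Delta\theta(2)=\tau w_2(w_0-w_1)/Z^2$ satisfies
$$\frac{\tau w_2w_0}{2Z^2}\le\Delta\le\min\Big\{\frac14,\frac m{w_2}\Big\}.$$
So $w_2$ increases by at most $2m$, and $\theta(2)\le m/2$ after the step.

In each step, $1/w_1$ decreases by at most
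$$\frac{\Delta\theta(1)}{w_1}\le\frac{2\tau}Z\le\frac{4\Delta Z}{w_2w_0}\le4\Delta\Big(\frac1{w_0}+\frac2{w_2}\Big).$$
The total decrease is at most $\frac{4e}m\cdot\frac m2+8e^{1/4}\int_0^\infty e^{-t}dt<16$. Hence $1/w_1\ge e^3-16>4$.

The last $m$ logits are equal and non-increasing, and all logits sum to $-3$. Each of the last $m$ is therefore at least $-(3+m/2)/m\ge-1$. This closes the induction.

It follows that $\pi_i(1)\le1/10$. Since $(1+\lambda)^3\le(1+2\lambda)^2$, we have $r_2\le\frac23r_1$. Finally $r_1\ge\min\{\alpha,1\}$, so $\mathrm{gap}_i\ge0.9(r_1-r_2)\ge0.3\min\{\alpha,1\}$. ∎
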